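\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}

\title[Optimal Growth with Hidden Regimes]{Risk Sensitive Optimal Growth with Hidden Regimes: Global Stability with Two Regimes or Partly Observed Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study one-sector optimal growth when the Markov regime is hidden and must be inferred from output, so that investment is also an experiment. Shocks are lognormal and the transition matrix is positive and invertible. The technologies are analytic, with output elasticities uniformly separated from each other and from $0$ and $1$. Utility is smooth, strictly concave and non-negative, has infinite slope at zero, and may be unbounded. We solve the optimality equation and show that every optimal policy can be discontinuous. Suppose next that there are two regimes, or that the agent observes an arbitrarily small part of the shock. Then, for every discount factor and every risk sensitivity including zero, income, belief and regime have a unique joint stationary distribution with positive income. It has a density, is the same for all optimal stationary policies, and is approached geometrically fast in total variation. The proof shows that optimal policies cannot compress income, and combines this with a Kakeya-type estimate and a rank theorem for products of Bayes matrices.
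\end{abstract}

\maketitle

\noindent{\bf Key words:} Hidden Markov models, Growth models, Risk sensitive preferences, Optimal experimentation, Geometric ergodicity\\
{\bf AMSC:} 91B62, 90C40, 60J05, 93E11

\section{Introduction}

The theorem of Brock and Mirman \cite{bm} says that an optimally managed one-sector economy forgets its initial capital. We ask whether this remains true when the economy switches between regimes that the agent cannot see. In each period the agent divides income between consumption and investment, observes the resulting output, and revises a belief about the regime. How much the output reveals depends on how much was invested. An early belief might therefore perpetuate itself through the experiments to which it leads. Preferences are the recursive risk sensitive preferences of \cite{hs}.

For these preferences, B\"auerle and Ja\'skiewicz \cite{bj} obtained the optimality equation, the Euler equation and the existence of a stationary distribution under i.i.d.\ shocks. Goswami, Rana and Siu \cite{grs} extended those results to an observed Markov regime. They closed by proposing the problem in which the regime is seen only through production. Known global stability theorems use monotonicity \cite{hp,fstw}, a transition density \cite{kami,ns,nrs}, or regeneration at a borrowing constraint \cite{msw}. In all of them the state is observed. Growth with learning about a fixed parameter is studied without experimentation in \cite{kms} and with experimentation in \cite{bs}. Keller and Rady \cite{kr} treat experimentation with a switching state, in continuous time and without capital. The ergodic theorems for filters in \cite{kai,vh} concern uncontrolled observations. We know of no Brock--Mirman theorem with optimal experimentation about a switching regime, even for expected utility.

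Our main result, Theorem \ref{main}, is such a theorem. We assume lognormal shocks, a positive invertible transition matrix, a smooth non-negative strictly concave utility with the Inada property, and analytic technologies with uniformly separated output elasticities. The regime switching Cobb--Douglas model of \cite{grs} meets these conditions. We also assume one of the following: there are two regimes, in which case income may be the only observation; or the agent receives a Gaussian signal, however weak, about the i.i.d.\ shock. Then income, belief and regime converge geometrically in total variation to a unique stationary distribution. No restriction is placed on the discount factor or the risk sensitivity. Uniqueness with three or more regimes and no such signal is not settled here.

The arguments of \cite{bj,grs} have to be replaced at each stage. Their contraction proof uses an association inequality, which needs the continuation value to be monotone in the shock. Here the shock also moves the belief. We use instead the concavity of the certainty equivalent, in the manner of Du \cite{du}. Moreover, the value of information destroys concavity in income. In Section 7 every optimal policy jumps over the uninformative level of investment, an effect familiar from \cite{rs,kr}. The optimal process is then not Feller. When only income is observed, its one-step law is also singular, because a single number determines both the new income and the new belief.

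What survives is a bound in the opposite direction to continuity. Investment affects the future only through a smooth likelihood, and a transform of the value is convex in the belief, as in \cite{ast}. We deduce that different incomes must lead to quantitatively different investments. Thus an optimal agent passes the noise in income on to the choice of experiment.

With two regimes, each decision selects a line in the plane of log income and log odds, and the next state is a random point of that line. A two-point estimate of the kind used for projections and Kakeya sets \cite{kau,cor} shows that the random line acquires a density with positive probability. Two economies can then be coupled because non-parallel lines meet. With more regimes and a signal, we show instead that products of Bayes matrices have a density in the space of all matrices.

Sections 2 and 3 set out the model and the objective. Section 4 solves the optimality equation, and Section 5 derives the properties of optimal investment. Stability is proved in Section 6, and Section 7 gives the discontinuous example. Section 8 concludes. The algebraic result is proved in the Appendix.

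\section{Growth and Consumption Model with a Hidden Regime}

The regime $\theta_k$ is a Markov chain on $\mathcal S=\{1,\dots,n\}$, $n\ge2$. Its transition matrix $P=(p_{ij})$ has rows $p_1,\dots,p_n$. At time $k\ge1$ the agent has income $x_k$, invests $y_k\in[0,x_k]$ and receives utility $u(x_k-y_k)$. The next income is
\[
x_{k+1}=g(\theta_k,y_k)\,\xi_k,\qquad \ln\xi_k=s\varepsilon_k+\tau\varepsilon_k',\qquad s>0,\quad\tau\ge0 .
\]
The variables $\varepsilon_k,\varepsilon'_k$ are independent standard normals, independent of the regimes. We take $g(\theta,0)=0$ and $g(\theta,y)>0$ for $y>0$. Throughout we write
\[
\eta=\ln y,\qquad \zeta=\ln x,\qquad m_\theta(\eta)=\ln g(\theta,e^\eta),
\]
so that $m_\theta'$ is the output elasticity. The following assumptions are always in force.
\begin{enumerate}
\item[(U)] $u$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $u(0)=0$, $u'>0$, $u''<0$ and $u'(0+)=\infty$.
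\item[(F)] Each $m_\theta$ is real analytic on $\R$. For some $\kappa>0$ we have $m_1'\ge\kappa$, $m'_{\theta+1}\ge m_\theta'+\kappa$ for $\theta<n$, and $m_n'\le1-\kappa$.
\item[(P)] $P$ is invertible and $p_0:=\min_{i,j}p_{ij}>0$.
\end{enumerate}
For example, (F) holds for $g(\theta,y)=A_\theta y^{\omega_\theta}$ with $A_\theta>0$ and $0<\omega_1<\dots<\omega_n<1$. Concavity of $g$ is not needed. The letters $c,C$ denote positive constants that may change from line to line. Assumption (F) gives
\begin{gather}
\E[g(\theta,y)\xi]\le \frac y2+C,\qquad 2^\kappa\le\frac{g(\theta,2y)}{g(\theta,y)}\le2,\qquad \lim_{y\downarrow0}\frac{g(\theta,y)}y=\infty,\label{g}\\
|m_i(\eta)-m_j(\eta)|\ge\kappa|\eta|-C\quad(i\ne j).\label{sep}
\end{gather}
Also, $m_1(\eta)>\dots>m_n(\eta)$ for all sufficiently negative $\eta$.

The agent never observes the regime. After production the agent sees $x_{k+1}$ and $\tau\varepsilon_k'$, and hence
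\[
v_k:=\zeta_{k+1}-\tau\varepsilon_k'=m_{\theta_k}(\eta_k)+s\varepsilon_k .
\]
If $\tau=0$, income is the only observation, as proposed in \cite{grs}. If $\tau>0$, the agent also has a signal whose correlation with $\ln\xi_k$ is $\tau/\sqrt{s^2+\tau^2}$.

Let $\Delta$ be the simplex of probability row vectors on $\mathcal S$, and let $|\cdot|$ be the $\ell^1$ norm. Let $D(\eta,v)$ be the diagonal matrix whose $\theta$th entry is the $N(m_\theta(\eta),s^2)$ density at $v$. The belief $b_k\in\Delta$ about $\theta_k$ follows Bayes' rule:
\[
b_{k+1}=B(b_k,\eta_k,v_k),\qquad B(b,\eta,v):=\frac{bD(\eta,v)P}{|bD(\eta,v)|}.
\]
For the agent, $v_k$ has conditional density $|b_kD(\eta_k,v)|$. If $y_k=0$, income stays at zero and we put $b_{k+1}=b_kP$. From the second period on, the belief lies in
\[
\Delta_0:=\{b\in\Delta:\ b_\theta\ge p_0\text{ for all }\theta\}.
\]

\section{The Optimization Problem}

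Fix $\beta\in(0,1)$ and $\gamma\ge0$. Put $\Psi(t)=(1-e^{-\gamma t})/\gamma$, with $\Psi(t)=t$ if $\gamma=0$, and let $\rho(Y)=\Psi^{-1}(\E\Psi(Y))$. For $\gamma>0$ this is $-\gamma^{-1}\ln\E e^{-\gamma Y}$. The map $\rho$ is monotone, is concave by H\"older's inequality, commutes with adding constants, and satisfies $\rho\le\E$.

A policy $\pi$ chooses each $y_k$ as a Borel function of the observed history. Let $\rho_k$ be $\rho$ computed conditionally on that history. Set $Y_{T+1}=0$ and
\[
Y_k=u(x_k-y_k)+\beta\rho_k(Y_{k+1}),\qquad k=T,\dots,1 .
\]
The $T$-stage utility $J_T(x,b,\pi):=Y_1$ increases with $T$ to a limit $J(x,b,\pi)$.

\medskip\noindent{\it The problem statement.} The agent seeks the value $V(x,b):=\sup_\pi J(x,b,\pi)$ and a policy that attains it at every $(x,b)$. A policy is stationary if $y_k=\phi(x_k,b_k)$ for a Borel function $\phi$.
\medskip

Let $(x',b')$ denote the next income and belief, given investment $y$ and belief $b$. For Borel $F\ge0$ define
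\begin{gather*}
\widehat F(y,b)=\rho\big(F(x',b')\big),\qquad LF(x,b)=\sup_{0\le y\le x}\{u(x-y)+\beta\widehat F(y,b)\}.
\end{gather*}
Let $L_\phi F$ be the expression in braces evaluated at $y=\phi(x,b)$. The next lemma provides the weight that we need.

\begin{lem}\label{weight}
Let $\lambda=(1+\beta)/2$. There is a continuous non-decreasing $W:[0,\infty)\to[1,\infty)$ such that, for all $(y,b)$,
\begin{enumerate}[(i)]
\item $\rho(-\beta W(x'))\ge-\lambda W(y)$;
\item if $0\le F\le C_0(1+x)$, then $\widehat F(y,b)\le KW(y)$, where $K$ depends on $F$ only through $C_0$.
\end{enumerate}
\end{lem}

\begin{proof}
For $\gamma=0$ take $W(y)=y+A$ with $A$ large and use \eqref{g}.

For $\gamma>0$ take $W(y)=\delta(\ln^+y)^2+A$. By (F), $\ln^+x'\le(1-\kappa)\ln^+y+Y$ with $Y=C+|\ln\xi|$. Convexity of the square gives $W(x')\le W(y)+\delta Y^2/\kappa$. For small $\delta$ the number $C_1=\gamma^{-1}\ln\E e^{\gamma\delta Y^2/\kappa}$ is finite, and $\rho(-\beta W(x'))\ge-\beta W(y)-C_1$. This gives (i) for large $A$. For (ii), the Gaussian tail gives
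\[
\widehat F(y,b)\le 2C_0-\gamma^{-1}\ln\PP(x'\le1)\le 2C_0+C\big(1+(\ln^+y)^2\big).\qedhere
\]
\end{proof}

\section{Value Function and Optimal Stationary Policies}

Let $\mathcal B$ be the class of continuous $F:[0,\infty)\times\Delta\to[0,\infty)$ with $F(0,\cdot)=0$ and $\sup F/(1+x)<\infty$.

\begin{thm}\label{dp}
\begin{enumerate}[(a)]
\item $V$ is the unique solution of $V=LV$ in $\mathcal B$.
\item Let $\Gamma(x,b)$ be the set of maximizers in $LV(x,b)$. Then $\Gamma$ has non-empty values and a closed graph. A stationary policy is optimal if and only if it is a selection of $\Gamma$, and such a policy exists.
\item Let $I\subset(0,\infty)$ be a compact interval. Then $\widehat V$ is Lipschitz on $I\times\Delta$, and there is $C$ such that $y\mapsto\widehat V(y,b)+Cy^2$ is convex on $I$ for every $b$.
\end{enumerate}
\end{thm}

For $F\in\mathcal B$, dominated convergence shows that $\widehat F$ is continuous. By the maximum theorem, $LF\in\mathcal B$ and the smallest maximizer is Borel. The functions $V_T:=L^T0$ increase with $T$. They satisfy $V_T\le C(1+x)$ uniformly in $T$, by $u(x)\le C(1+x)$, $\rho\le\E$ and \eqref{g}. Backward induction gives $J_T(\cdot,\pi)\le V_T$ and $J_T(\cdot,\phi)=L_\phi^T0$. We need two lemmas.

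\begin{lem}\label{step}
Let $F\in\mathcal B$, $L_\phi F=LF$ and $\widehat{LF}\le KW$. Put $r=(K+\lambda)/(K+1)<1$. If $G\ge0$ is Borel, $t\in[0,1]$ and $\widehat G\ge(1-t)\widehat F-tW$, then
\[
\widehat{L_\phi G}\ge(1-rt)\widehat{LF}-rtW .
\]
\end{lem}

\begin{proof}
Since $u\ge0$ and $W$ is non-decreasing, $L_\phi G\ge(1-t)LF-t\beta W(x)$. Concavity of $\rho$ and Lemma \ref{weight}(i) give $\widehat{L_\phi G}\ge(1-t)\widehat{LF}-t\lambda W$. The claim follows because $(1-r)\widehat{LF}\le(1-r)KW=(r-\lambda)W$.
\end{proof}

For $F\in\mathcal B$ and $a\in[0,\infty)^n$ put $Z_F(x,a)=|a|\,\Psi(F(x,a/|a|))$, with $Z_F(x,0)=0$. Then, for $y>0$,
\begin{equation}\label{Z}
\Psi(\widehat F(y,b))=\E\int_\R Z_F\big(e^{v+\tau\varepsilon'},\,bD(\eta,v)P\big)\,dv .
\end{equation}
Investment enters the right side only through the likelihood $D$.

\begin{lem}\label{convex}
$Z_{V_T}(x,\cdot)$ is convex for all $T$ and $x$.
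\end{lem}

\begin{proof}
By homogeneity it suffices to prove convexity on $\Delta$. Suppose that it holds for $T$. By \eqref{Z}, $\Psi(\widehat V_T(y,\cdot))$ is convex. For a constant $h$, the map $t\mapsto\Psi(h+\beta\Psi^{-1}(t))$ is convex and increasing: it is affine if $\gamma=0$ and equals $(1-e^{-\gamma h}(1-\gamma t)^\beta)/\gamma$ otherwise. Hence $\Psi(V_{T+1}(x,\cdot))$ is a supremum of convex functions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dp}]
{\bf Parts (a) and (b).} Lemma \ref{weight} gives one $K$ with $\widehat V_T\le KW$ for all $T$. Apply Lemma \ref{step} $T$ times, starting from $F=V_j$, $G=0$, $t=1$, and use $LG\ge L_\phi G$. This yields
\[
0\le\widehat V_{T+j}-\widehat V_T\le r^T(K+1)W .
\]
So $V_T$ converges locally uniformly to some $V_\infty\in\mathcal B$, with $V_\infty=LV_\infty$ and $V\le V_\infty$.

Let $F\in\mathcal B$ be any fixed point of $L$, and let $\phi$ be a Borel maximizer for it. The same iteration with $G=L_\phi^T0$ gives $L_\phi^T0\to F$. Since $F=L^TF\ge V_T$, we get
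\[
F\ge V_\infty\ge V\ge J(\cdot,\phi)=F .
\]
This proves (a) and the optimality of every Borel selection. Conversely, if $\phi$ is optimal, monotone convergence gives $V=J(\cdot,\phi)=L_\phi V$. The properties of $\Gamma$ follow from the maximum theorem.

{\bf Part (c).} Write $Z=Z_V$. The function $Z(x,\cdot)$ is convex and lies between $0$ and $C(1+x)|a|$. Its subgradients at points of $\Delta_0$ are therefore bounded by $C(1+x)$. By homogeneity the same holds on the cone over $\Delta_0$. Thus
\begin{equation}\label{lip}
|Z(x,aP)-Z(x,\tilde aP)|\le C(1+x)|a-\tilde a|,\qquad a,\tilde a\in[0,\infty)^n .
\end{equation}
For $y\in I$, the matrix $D(\ln y,v)$ and its first two $y$-derivatives are $O(e^{-cv^2})$. By \eqref{Z} and \eqref{lip}, $\Psi(\widehat V)$ is Lipschitz on $I\times\Delta$. Let $a_-,a,a_+$ be the values of $bD$ at $y-h,y,y+h\in I$. Convexity and \eqref{lip} give
\[
Z(x,a_+P)+Z(x,a_-P)-2Z(x,aP)\ge-C(1+x)|a_++a_--2a| .
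\]
After integration, the second differences of $\Psi(\widehat V(\cdot,b))$ are at least $-Ch^2$. Both properties pass to $\widehat V$, because $\Psi^{-1}$ is convex, increasing and Lipschitz on the relevant compact range.
\end{proof}

\section{Euler Equation and Expansion of Optimal Investment}

Part (c) of the next theorem replaces continuity of the policy. Part (d) replaces the Lyapunov function that \cite{bj,grs} build from marginal utility.

\begin{thm}\label{policy}
\begin{enumerate}[(a)]
\item If $x>0$ and $y\in\Gamma(x,b)$, then $0<y<x$, the function $\widehat V(\cdot,b)$ is differentiable at $y$, and
\[
u'(x-y)=\beta\,\partial_y\widehat V(y,b).
\]
\item If $x_1<x_2$ and $y_i\in\Gamma(x_i,b)$, then $y_1\le y_2$. Hence, for each $b$, $\Gamma(x,b)$ is a singleton for all but countably many $x$.
\item For each compact interval $I\subset(0,\infty)$ there is $C$ such that
\begin{equation}\label{expand}
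|x_1-x_2|\le C\big(|y_1-y_2|+|b^1-b^2|^{1/2}\big)
\end{equation}
whenever $x_i\in I$, $b^i\in\Delta$ and $y_i\in\Gamma(x_i,b^i)$.
\item For each $M>0$ there is $x_M>0$ such that $\min_\theta g(\theta,y)\ge Mx$ whenever $0<x\le x_M$, $b\in\Delta_0$ and $y\in\Gamma(x,b)$.
\end{enumerate}
\end{thm}

For (d) we first show that a very small investment almost reveals the regime.

\begin{lem}\label{reveal}
Let $R(y,b)=\sum_\theta b_\theta\,\E Z(g(\theta,y)\xi,p_\theta)$. Then $\Psi(\widehat V(y,b))=R(y,b)+o(y)$ as $y\downarrow0$, uniformly in $b$.
\end{lem}

\begin{proof}
Delete all coordinates of $a$ except a largest one and use \eqref{lip}. This gives
\[
\Big|Z(x,aP)-\sum_\theta a_\theta Z(x,p_\theta)\Big|\le C(1+x)\sum_{i<j}\sqrt{a_ia_j}.
\]
Put $a=bD(\eta,v)$ and integrate as in \eqref{Z}. The function $\sqrt{D_{ii}D_{jj}}$ equals $e^{-(m_i-m_j)^2/(8s^2)}$ times the $N((m_i+m_j)/2,s^2)$ density. By \eqref{sep}, the error is $O(e^{-c\eta^2})=o(y)$.
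\end{proof}

\begin{proof}[Proof of Theorem \ref{policy}]
{\bf Part (a).} The choice $y=x$ is not optimal, because $\widehat V$ is Lipschitz near $x$ and $u'(0+)=\infty$. For small $y$, the inequality $V\ge u$ and \eqref{g} give $\widehat V(y,b)\ge\frac12\Psi(u(y))$. So $\widehat V(y,b)/y\to\infty$ as $y\downarrow0$, and $y=0$ is not optimal either. Since $\Gamma$ has a closed graph, optimal investment and consumption stay in a compact subset of $(0,\infty)$ when $x\in I$.

Consequently there are $h_0,C>0$ such that, for $x\in I$, $y\in\Gamma(x,b)$ and $|h|\le2h_0$,
\[
\beta\widehat V(y+h,b)-\beta\widehat V(y,b)\le u(x-y)-u(x-y-h)\le u'(x-y)h+Ch^2 .
\]
By Theorem \ref{dp}(c), the left side is at least $\sigma h-Ch^2$ for some slope $\sigma$. The two bounds force $\sigma=u'(x-y)$; compare the sandwich argument of \cite{cs}. Thus
\begin{equation}\label{sand}
\big|\beta\widehat V(y+h,b)-\beta\widehat V(y,b)-u'(x-y)h\big|\le Ch^2,\qquad|h|\le2h_0 .
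\end{equation}

{\bf Part (b).} If $y_1>y_2$, both investments are feasible at both incomes. Adding the two optimality inequalities gives
\[
u(x_1-y_1)+u(x_2-y_2)\ge u(x_1-y_2)+u(x_2-y_1),
\]
which contradicts strict concavity. So the open intervals $(\min\Gamma(x,b),\max\Gamma(x,b))$ are disjoint for different $x$, and only countably many are non-empty.

{\bf Part (c).} Since $I$ is bounded, we may suppose that $|y_1-y_2|+|b^1-b^2|^{1/2}<h\le h_0$ for some $h$. By \eqref{sand}, for $i=1,2$,
\[
\big|\beta\widehat V(y_1+h,b^i)-\beta\widehat V(y_1,b^i)-u'(x_i-y_i)h\big|\le Ch^2 .
\]
The two increments of $\widehat V$ differ by at most $C|b^1-b^2|\le Ch^2$. Hence $|u'(x_1-y_1)-u'(x_2-y_2)|\le Ch$. As $u''$ is bounded away from zero on compact sets, $|x_1-x_2|\le Ch$. Now let $h$ decrease to its lower bound.

{\bf Part (d).} For small $x$ the minimum is $g(n,y)$. Suppose that $g(n,y)<Mx$. By \eqref{g}, $y\le x/4$ when $x$ is small. Compare $y$ with $2y$. Since $\Psi$ is increasing and $1$-Lipschitz on $[0,\infty)$, optimality gives
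\[
\Psi(\widehat V(2y,b))-\Psi(\widehat V(y,b))\le y\,u'(x/2)/\beta .
\]
Extra income can always be consumed, so $V(x_2,\cdot)-V(x_1,\cdot)\ge u(x_2)-u(x_1)$ for $x_2\ge x_1$. In particular, every integrand in $R$ increases with $y$. On the event $1/(8M)\le\xi\le1/(4M)$ we have $g(n,2y)\xi\le x/2$. Keep only this event and regime $n$, whose weight is at least $p_0$. By \eqref{g},
\[
R(2y,b)-R(y,b)\ge c_M\,u'(x/2)\,g(n,y),
\]
where $c_M>0$ does not depend on $x\le1$. For small $x$ we have $u'(x/2)\ge1$, so Lemma \ref{reveal} gives $c_Mg(n,y)\le y/\beta+o(y)$. Since $y<x$, this contradicts \eqref{g} for small $x$.
\end{proof}

\section{Stationary Distributions}

Fix an optimal stationary policy $\phi$ and put $\psi(\zeta,b)=\ln\phi(e^\zeta,b)$. Then $X_k=(x_k,b_k,\theta_k)$ is a Markov chain on
\[
\mathcal X=(0,\infty)\times\Delta_0\times\mathcal S .
\]
Denote its kernel by $Q$. The initial regime need not be drawn from the initial belief. Densities refer to Lebesgue measure in $(x,b)$ and counting measure in $\theta$. Total variation is normalized so that mutually singular laws are at distance one.

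\begin{thm}\label{main}
Assume (U), (F) and (P), and let $\beta\in(0,1)$ and $\gamma\ge0$. Suppose that $n=2$ or $\tau>0$. Then $Q$ has a unique stationary distribution $\mu$. There are $C<\infty$ and $r<1$ such that
\[
\|Q^k((x,b,\theta),\cdot)-\mu\|_{TV}\le C\Big(x+\frac1x\Big)r^k\qquad\text{for all }(x,b,\theta)\in\mathcal X,\ k\ge0 .
\]
Moreover, $\mu$ has a density and is the same for every optimal stationary policy.
\end{thm}

An economy with positive income and a prior outside $\Delta_0$ enters $\mathcal X$ after one period, so it converges to $\mu$ as well.

We say that two laws \emph{overlap by} $c$ if both dominate one measure of mass $c$. We use the discrete-time form of Harris' theorem as stated in \cite[Theorem 1.5]{hms}. It reads as follows. Suppose that $Qw\le\lambda' w+C$ for a measurable $w\ge1$ and some $\lambda'<1$. Suppose also that there is $N$ such that, on each sublevel set of $w$, any two of the laws $Q^N(X,\cdot)$ overlap by a constant $c>0$ depending only on that set. Then $Q$ has a unique stationary distribution $\mu$, and $\|Q^k(X,\cdot)-\mu\|_{TV}\le Cw(X)r^k$ for some $r<1$.

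\begin{lem}\label{drift}
For all $n$ and $\tau$, the function $w=x+1/x$ satisfies $Qw\le w/2+C$.
\end{lem}

\begin{proof}
By \eqref{g}, $\E x'\le x/2+C$. Take $M=2\E\xi^{-1}$ in Theorem \ref{policy}(d). Then $\E[1/x']\le1/(2x)$ for $x\le x_M$. For $x>x_M$, Theorem \ref{policy}(b) gives $\phi(x,b)\ge\phi(x_M,b)$, so $\E[1/x']\le1/(2x_M)$.
\end{proof}

We record two facts about densities. For fixed $b$, \eqref{expand} says that $\psi(\cdot,b)$ has a locally Lipschitz inverse on its range. So for each compact interval $I\subset\R$,
\begin{equation}\label{vol}
\Leb\{\zeta\in I:\psi(\zeta,b)\in A\}\le C\Leb(A),
\end{equation}
uniformly in $b$ and in Borel sets $A$. Also, by (P), $B(\cdot,\eta,v)$ is a diffeomorphism from the interior of $\Delta$ onto its image. Hence, for finite measures,
\begin{equation}\label{ac}
(x_k,b_k)\text{ has a density}\ \Longrightarrow\ (\eta_k,b_k)\text{ has one}\ \Longrightarrow\ (x_{k+1},b_{k+1})\text{ has one}.
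\end{equation}

\begin{lem}\label{two}
Let $n=2$ and $\tau=0$. For each compact $K\subset(0,\infty)$ there is $c>0$ such that the laws of $X_6$, from any two initial states with income in $K$, overlap by $c$. Each of them has a non-zero absolutely continuous part.
\end{lem}

\begin{proof}
All constants below are uniform over these initial states.

{\it Step 1: decisions as lines.} Let $\ell_k$ be the log odds of regime 2 under $b_k$. After production, the posterior log odds of $\theta_k=2$ are
\[
q_{k+1}=a_k+d_k\zeta_{k+1},\qquad
d_k=\frac{(m_2-m_1)(\eta_k)}{s^2},\qquad
a_k=\ell_k-\frac{(m_2^2-m_1^2)(\eta_k)}{2s^2}.
\]
Moreover $\ell_{k+1}=H(q_{k+1})$, where
\[
H(q)=\ln\frac{p_{12}+p_{22}e^q}{p_{11}+p_{21}e^q}.
\]
By (P), $H'$ never vanishes. By (F), the map $(\eta_k,\ell_k)\mapsto\Lambda_k:=(a_k,d_k)$ is bi-Lipschitz on bounded sets. We regard $\Lambda_k$ as a line in the $(\zeta,q)$ plane.

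Choose a closed unit interval $I$ so far to the left that $(m_2-m_1)(\eta)\le-s^2$ for all $\eta\le\max I$. Consider the auxiliary process that uses the same policy and the same updating rule, but draws $\zeta_2,\dots,\zeta_5$ independently and uniformly from $I$. All its variables lie in fixed bounded sets. Since $\eta_k<\zeta_k$, we have $|d_k|\ge1$ for $2\le k\le5$.

{\it Step 2: the line $\Lambda_5$ has a density.} Take two independent copies of the auxiliary process from the same initial state. Mark the second by tildes and put $S_k=|\Lambda_k-\tilde\Lambda_k|$. By Step 1 and \eqref{expand},
\begin{equation}\label{back}
|q_k-\tilde q_k|\le CS_k,\qquad|\zeta_k-\tilde\zeta_k|\le CS_k^{1/2}\qquad(2\le k\le5).
\end{equation}
We claim that, for $2\le k\le4$ and $0<\delta\le\epsilon$,
\begin{equation}\label{tubes}
\PP\big(|q_{k+1}-\tilde q_{k+1}|\le\delta,\ |\zeta_{k+1}-\tilde\zeta_{k+1}|\le\epsilon\big)\le C\delta\,\E\min\{1,\epsilon/S_k\}.
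\end{equation}
To see this, condition on the two lines at time $k$. The event forces
\[
|(a_k-\tilde a_k)+(d_k-\tilde d_k)\zeta_{k+1}|\le C\epsilon .
\]
The affine function on the left has supremum on $I$ comparable to $S_k$. So this inequality has probability at most $C\min\{1,\epsilon/S_k\}$. Given $\zeta_{k+1}$, the event confines $\tilde\zeta_{k+1}$ to an interval of length at most $2\delta$, because $|\tilde d_k|\ge1$. This proves \eqref{tubes}.

Combining \eqref{back} and \eqref{tubes}, for $\delta\le1$,
\[
\PP(S_{k+1}\le\delta)\le C\delta\,\E\min\{1,\delta^{1/2}/S_k\}.
\]
For $k=2$ this gives $\PP(S_3\le\delta)\le C\delta$, so $\E S_3^{-1/2}\le C$. For $k=3$ use $\min\{1,t\}\le t^{1/2}$. This gives $\PP(S_4\le\delta)\le C\delta^{5/4}$, so $\E S_4^{-1}\le C$. Now \eqref{tubes} with $k=4$ and $\epsilon=\delta$ gives
\[
\PP\big(|q_5-\tilde q_5|\le\delta,\ |\zeta_5-\tilde\zeta_5|\le\delta\big)\le C\delta^2 .
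\]
Convolve the law of $(\zeta_5,q_5)$ with the uniform law on a square of side $\delta$. The last bound says that the result has $L^2$ norm at most $C$. Letting $\delta\downarrow0$ shows that $(\zeta_5,q_5)$ has a density with $L^2$ norm at most $C$.

By \eqref{vol}, Fubini's theorem and Step 1, the preimage of a set $A$ under $(\zeta_5,q_5)\mapsto\Lambda_5$ has area at most $C\Leb(A)$. By the Cauchy--Schwarz inequality,
\[
\PP(\Lambda_5\in A)\le C\Leb(A)^{1/2}.
\]
So $\Lambda_5$ has a density, and the set where this density exceeds $M$ has probability at most $CM^{-1/2}$. Discard that set for a fixed large $M$. Then the law of $\Lambda_5$ dominates a function $f$, supported in a fixed bounded set, with $0\le f\le C$ and $\int f\ge1/2$.

{\it Step 3: lines from two economies cross.} Let $f_1,f_2$ be such functions for two initial states. Put
\[
F_i(\zeta,q)=\int f_i(q-t\zeta,t)\,dt\le C .
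\]
For $t_1\ne t_2$, the map $(\zeta,q)\mapsto(\alpha_1,\alpha_2)=(q-t_1\zeta,q-t_2\zeta)$ has Jacobian $|t_1-t_2|$. Therefore
\[
\int_{|\zeta|\le R}F_1F_2\,d\zeta\,dq
=\int_{|\alpha_1-\alpha_2|\le R|t_1-t_2|}\frac{f_1(\alpha_1,t_1)f_2(\alpha_2,t_2)}{|t_1-t_2|}\,d\alpha_1\,dt_1\,d\alpha_2\,dt_2 .
\]
The measure $f_1\otimes f_2$ has mass at least $1/4$. It gives mass at most $C\epsilon$ to $\{|t_1-t_2|\le\epsilon\}$. Fix $\epsilon$ so that this is at most $1/8$. Then fix $R$ so large that all the remaining pairs lie in the domain of integration. The slopes are bounded, so the integral is at least some $c>0$. Since $F_1F_2\le C\min\{F_1,F_2\}$, we obtain
\[
\int_{|\zeta|\le R}\min\{F_1,F_2\}\,d\zeta\,dq\ge c .
\]

Return to the true chain. The event $\theta_2=\dots=\theta_6=1$ has probability at least $p_0^5$ and is independent of the shocks. While $\eta_k$ stays in a bounded set, the conditional density of $\zeta_{k+1}$ is bounded below on $I\cup[-R,R]$. So from the $i$th initial state, the law of $(\zeta_6,q_6)$ on $\{\theta_6=1\}$ dominates $cF_i\mathbf 1_{\{|\zeta|\le R\}}$. As $(x_6,b_6)$ is a diffeomorphic image of $(\zeta_6,q_6)$, both assertions follow.
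\end{proof}

\begin{lem}\label{many}
Let $\tau>0$ and $n\ge2$. There is an integer $k_0$, independent of $K$, such that the conclusions of Lemma \ref{two} hold for $X_{k_0}$.
\end{lem}

\begin{proof}
Define an auxiliary kernel $T$ on pairs $z=(\eta,b)\in\R\times\Delta_0$ as follows. Draw $(v,\zeta)$ uniformly from $[0,1]^2$, put $b'=B(b,\eta,v)$, and move to $(\psi(\zeta,b'),b')$. All the laws $T(z,\cdot)$ live on one compact set.

{\it Step 1: $T$ is weakly continuous.} Let $z_j\to z$. For each $v$ we have $b_j'\to b'$. By the closed graph of $\Gamma$ and Theorem \ref{policy}(b), $\psi(\zeta,b_j')\to\psi(\zeta,b')$ for all but countably many $\zeta$. Dominated convergence gives $T(z_j,\cdot)\to T(z,\cdot)$ weakly.

{\it Step 2: uniform absolute continuity.} Let $N$ and $\Pi_N$ be as in Proposition \ref{rank}, and put $T_1=T^{N+1}$. Start the auxiliary chain at time $1$ and condition on $b_2$. By \eqref{vol}, the vector
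\[
(\eta_2,v_2,\dots,\eta_{N+1},v_{N+1},\eta_{N+2})
\]
has a density bounded by $C$ on a fixed box. The belief $b_{N+2}$ is the normalization of $b_2\prod_{k=2}^{N+1}D(\eta_k,v_k)P$. Scalar factors do not affect it. Thus
\[
T_1(z,A)\le C\sup_{b\in\Delta_0}(\nu\otimes\Leb)\big\{(\Pi,\eta):(\eta,b\Pi/|b\Pi|)\in A\big\},
\]
where $\nu$ is the image under $\Pi_N$ of Lebesgue measure on a fixed box.

By Proposition \ref{rank}, $\nu$ is a finite absolutely continuous measure on a compact set of positive matrices. For $\Pi$ in that compact set, the set in braces has Lebesgue measure at most $C\Leb(A)$, uniformly in $b$. To see this, integrate over the first row of $\Pi$ with the other rows fixed. Hence $\sup_zT_1(z,A)\to0$ as $\Leb(A)\to0$. In other words, the laws $T_1(z,\cdot)$ have uniformly integrable densities $f(z,\cdot)$, which we choose jointly measurable.

{\it Step 3: $T_1^2$ is continuous in total variation.} Let $z_j\to z$. Steps 1 and 2 and Lusin's theorem give $T_1h(z_j)\to T_1h(z)$ for every bounded Borel $h$. We finish by the classical argument for products of strong Feller kernels. The density of $T_1^2(z_j,\cdot)$ at $z''$ is $\int T_1(z_j,dz')f(z',z'')$. Replacing $f$ by $\min\{f,M\}$ changes this density in $L^1$ by an amount that tends to zero uniformly as $M\to\infty$. The truncated densities converge pointwise and boundedly on a compact set, and hence in $L^1$.

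{\it Step 4: a common accessible point.} Choose $\zeta^*$ such that $\Gamma(e^{\zeta^*},p_1)$ is a singleton, and put $z^*=(\psi(\zeta^*,p_1),p_1)$. By Step 3 there is a bounded neighbourhood $O$ of $z^*$ on which
\[
\|T_1^2(z,\cdot)-T_1^2(z^*,\cdot)\|_{TV}\le1/4 .
\]
By the closed graph there is $\epsilon>0$ such that $(\psi(\zeta,b),b)\in O$ whenever $|\zeta-\zeta^*|\le\epsilon$ and $|b-p_1|\le\epsilon$. For $\theta>1$,
\[
(v-m_\theta)^2-(v-m_1)^2=(m_1-m_\theta)(2v-m_1-m_\theta)\to\infty\quad\text{as }\eta\to-\infty,
\]
uniformly in $v\in[0,1]$. So there is $R$ such that $|B(b,\eta,v)-p_1|\le\epsilon$ for all $\eta\le-R$, $v\in[0,1]$ and $b\in\Delta_0$.

In the true chain, since $\tau>0$, the conditional density of $(v_k,\zeta_{k+1})$ is bounded below on compact sets while $\eta_k$ stays bounded. The event
\[
\zeta_2\in[-R-1,-R],\qquad v_2\in[0,1],\qquad|\zeta_3-\zeta^*|\le\epsilon
\]
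therefore has probability at least $c>0$, uniformly over initial incomes in $K$. On this event $(\eta_3,b_3)\in O$.

Put $k=3+2(N+1)$. By the same lower bound on densities, the law of $(\eta_k,b_k)$ on $\{\theta_k=1\}$ dominates a fixed positive multiple of a mixture of the laws $T_1^2(z,\cdot)$, $z\in O$. Any two such mixtures overlap by $1/2$, and each has a density. The law of $X_{k+1}$ is obtained from that of $(\eta_k,b_k,\theta_k)$ through a fixed kernel. With \eqref{ac}, the lemma follows for $k_0=k+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{drift}, together with Lemma \ref{two} or Lemma \ref{many}, verifies the hypotheses of Harris' theorem. This gives $\mu$ and the rate.

The same two lemmas show that the absolutely continuous part $\mu_a$ of $\mu$ is non-zero. By \eqref{ac}, $\mu_aQ$ is absolutely continuous. Since $\mu_aQ\le\mu$, it follows that $\mu_aQ\le\mu_a$. The two measures have equal mass, so $\mu_a$ is invariant. By uniqueness, $\mu$ is a multiple of $\mu_a$ and has a density. Finally, any two optimal stationary policies agree Lebesgue almost everywhere, by Theorem \ref{policy}(b). Thus $\mu$ is stationary for all of them.
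\end{proof}

\begin{rmk}\label{exist}
\upshape For $n\ge3$ and $\tau=0$, a stationary distribution still exists if the agent may randomize among maximizers. Draw $\theta_1$ from $b_1\in\Delta_0$. By Lemma \ref{drift}, the time averages of the laws of $(x_k,b_k,y_k)$ are tight on the graph of $\Gamma$ over $x>0$. The law of $(x',b')$ is weakly continuous in $(y,b)$. Hence the $(x,b)$-marginal of any limit point is stationary when $y$ is drawn from its conditional law under that limit.
\end{rmk}

\section{A Parametric Model}

With the concave technology of \cite{grs} and an observed regime, optimal investment is continuous. Hiding the regime changes this.

\begin{pr}\label{jump}
Let $n=2$, $\tau=0$, $\gamma>0$, $p_{11}>p_{21}$ and $g(\theta,y)=y^{\omega_\theta}$ with $0<\omega_1<\omega_2<1$. Let $u$ be bounded. For all sufficiently small $s$, the investment $y=1$ is not optimal at any $(x,b)$ with $b\in\Delta_0$. Consequently, every optimal stationary policy is discontinuous in $x$ at some income, for each $b\in\Delta_0$.
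\end{pr}

\begin{proof}
We show the dependence on $s$ by writing $L_s$, $V^s$ and $\widehat F^{\,s}$. Define $L_0$ by means of
\[
\widehat F^{\,0}(y,b)=\Psi^{-1}\Big(\sum_\theta b_\theta\Psi\big(F(y^{\omega_\theta},p_\theta)\big)\Big).
\]
This describes a noiseless economy in which the regime is announced after production. Each $L_s$, $s\ge0$, is a $\beta$-contraction on the bounded members of $\mathcal B$. Let $V^0$ be the fixed point of $L_0$.

We claim that $V^s\to V^0$ locally uniformly as $s\downarrow0$. By contraction, it suffices to prove this for $F_s=L_s^T0$, which we do by induction on $T$. Let $(y_s,b_s)\to(y,b)$. Lemma \ref{convex} gives $Z_{F_s}(x,aP)\le\sum_\theta a_\theta Z_{F_s}(x,p_\theta)$. By \eqref{Z} and the induction hypothesis,
\[
\limsup_{s\downarrow0}\widehat F_s^{\,s}(y_s,b_s)\le\widehat F_0^{\,0}(y,b).
\]
If $|\ln y_s|/s\to\infty$, the posterior concentrates on the true regime in probability, and we have convergence to the right side. In particular this holds for each fixed $y\ne1$. Taking maxima over investment completes the induction.

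Suppose that $y=1$ is optimal at $(x_s,b_s)$ along a sequence $s\downarrow0$, with $b_s\to b\in\Delta_0$. Investing $e^{-\sqrt s}$ leaves more consumption, so it cannot give a larger continuation value. This smaller investment reveals the regime in the limit, whereas $y=1$ gives $b'=b_sP$. Hence
\begin{equation}\label{info}
\sum_\theta b_\theta\Psi(V^0(1,p_\theta))\le\Psi(V^0(1,bP)).
\end{equation}
The function $G(b)=e^{-\gamma V^0(1,b)/\beta}$ is a minimum of linear functions of $b$, so it is concave. Thus \eqref{info} implies
\[
\sum_\theta b_\theta G(p_\theta)^\beta\ge G(bP)^\beta\ge\Big(\sum_\theta b_\theta G(p_\theta)\Big)^\beta .
\]
Since $\beta<1$, this forces $V^0(1,p_1)=V^0(1,p_2)$.

We show that this equality is false. For $y\le1$ we have $y^{\omega_1}\ge y^{\omega_2}$, and $p_1$ gives more weight to regime 1 than $p_2$ does. Value iteration therefore gives $V^0(x,p_1)\ge V^0(x,p_2)$ for $x\le1$. As $V^0$ is strictly increasing in income, the continuation value of each $y\in(0,1)$ is strictly larger at $p_1$ than at $p_2$. Consider a maximizer at $(1,p_2)$. It is not $0$, since $u'(0+)=\infty$. If it lies in $(0,1)$, we get $V^0(1,p_1)>V^0(1,p_2)$. If it is $1$, then $V^0(1,p_2)\le\beta V^0(1,p_1)<V^0(1,p_1)$. This proves the first assertion.

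Fix such an $s$ and let $\bar u=\sup u$. Investing half of income in every period shows that $V^s(x,b)\to\bar u/(1-\beta)$ as $x\to\infty$. An investment $y\le1$ yields at most $\bar u+\beta\max_{y\le1}\widehat V^{\,s}(y,b)$, which is strictly smaller than this limit. So $\phi(x,b)>1$ for large $x$, while $\phi(x,b)<1$ for $x\le1$. Since the value $1$ is omitted, $\phi(\cdot,b)$ jumps.
\end{proof}

In this example the law of next income is discontinuous in current income, so $Q$ is not Feller. Theorem \ref{main} nevertheless applies.

\section{Conclusion}

Under (U), (F) and (P), with lognormal shocks and either two regimes or a partly observed shock, optimal experimentation creates no permanent dependence on initial wealth or beliefs. This holds even when it makes investment discontinuous. The stability proof uses optimality only through the closed graph of $\Gamma$ and Theorem \ref{policy}.

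For three or more regimes with income as the only observation, Theorems \ref{dp} and \ref{policy} and Remark \ref{exist} hold, but we have not proved uniqueness. Each decision then selects a line in a space of dimension at least three, where two lines typically do not meet. That case, and shocks that are not lognormal, remain open.

\appendix
\section{}

For $t=(\alpha,\eta,v)\in\R^3$ put $G(t)=e^\alpha D(\eta,v)P$, and let
\[
\Pi_N(t_1,\dots,t_N)=G(t_1)\cdots G(t_N).
\]
The maximal rank argument that opens the next proof is standard in discrete-time control theory; see \cite{js}.

\begin{pr}\label{rank}
Under (F) and (P) there is $N$ such that $\Pi_N:\R^{3N}\to\R^{n\times n}$ has rank $n^2$ almost everywhere. In particular, preimages of null sets under $\Pi_N$ are null.
\end{pr}

\begin{proof}
Choose $N$ and $\mathbf t\in\R^{3N}$ at which the rank is as large as possible, over all lengths and all points. Put $\Pi=\Pi_N(\mathbf t)$, and let $\mathcal T$ be the range of the differential at $\mathbf t$. Write $\mathfrak g=\Pi^{-1}\mathcal T$ and $\mathfrak g'=\mathcal T\Pi^{-1}$. We show that $\mathfrak g$ contains every matrix.

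The rank of $\Pi_{2N}$ at $(\mathbf t,\mathbf t)$ is $\dim(\mathfrak g+\mathfrak g')$. By maximality, $\mathfrak g'=\mathfrak g$. The rank of $\Pi_{2N+1}$ at $(\mathbf t,t,\mathbf t)$ is the dimension of
\[
\mathfrak g+\operatorname{span}_i\{\partial_iG(t)\,G(t)^{-1}\}+G(t)\,\mathfrak g\,G(t)^{-1}.
\]
So, for every $t$,
\begin{equation}\label{inv}
G(t)\,\mathfrak g\,G(t)^{-1}=\mathfrak g,\qquad\partial_iG(t)\,G(t)^{-1}\in\mathfrak g .
\end{equation}
The derivatives in $\alpha$ and $v$, together with \eqref{sep}, show that $\mathfrak g$ contains the identity and a diagonal matrix $M$ with distinct entries.

By \eqref{inv}, $\mathfrak g$ is invariant under conjugation by $D(\eta,v)D(0,0)^{-1}$. This conjugation multiplies the matrix unit $E_{ij}$ by $\exp(\chi_{ij}(\eta,v)-\chi_{ij}(0,0))$, where
\[
\chi_{ij}=s^{-2}(m_i-m_j)\Big(v-\frac{m_i+m_j}2\Big).
\]
For $i\ne j$ the function $\chi_{ij}$ is not constant. Suppose that $\chi_{ij}-\chi_{kl}$ is constant, with $i\ne j$. The coefficient of $v$ gives $m_i-m_j=m_k-m_l$. The remaining term then shows that $(m_i-m_j)(m_i-m_k)$ is constant. By \eqref{sep}, this forces $i=k$, and then $j=l$.

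The joint eigenspaces of these commuting conjugations are therefore the space of diagonal matrices and the individual lines $\R E_{ij}$, $i\ne j$. Hence $\mathfrak g$ is spanned by diagonal matrices and matrix units. It follows that $\mathfrak g$ is invariant under conjugation by every invertible diagonal matrix. By \eqref{inv}, it is also invariant under conjugation by $P$.

Let $\mathfrak n=\{A:[A,\mathfrak g]\subset\mathfrak g\}$, where $[\cdot,\cdot]$ is the commutator. This is a Lie algebra. It contains all diagonal matrices and is invariant under conjugation by $P$. Taking commutators with diagonal matrices shows that $E_{ik}\in\mathfrak n$ whenever some member of $\mathfrak n$ has a non-zero $(i,k)$ entry. Now $PE_{jj}P^{-1}\in\mathfrak n$ has $(i,k)$ entry $p_{ij}(P^{-1})_{jk}$. For each $k$, some $j$ has $(P^{-1})_{jk}\ne0$, and every $p_{ij}$ is positive. So $\mathfrak n$ contains every matrix.

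Consequently $\mathfrak g$ contains $[E_{ij},M]=(M_{jj}-M_{ii})E_{ij}$, and hence $E_{ij}$, for all $i\ne j$. It then contains $[E_{ij},E_{ji}]=E_{ii}-E_{jj}$. With the identity, these matrices span $\R^{n\times n}$. The rank at $\mathbf t$ is thus $n^2$. Since $\Pi_N$ is analytic, the rank is $n^2$ outside a null set. There $\Pi_N$ is a submersion, which gives the last assertion.
\end{proof}

\end{document}
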